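\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nei}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\UU}{\mathtt{U}}
\newcommand{\DD}{\mathtt{D}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\str}{\mathsf{st}}
\DeclareMathOperator{\wid}{wd}
\newcommand{\blk}[1]{\mathit{#1}}
\newcommand{\cur}{\blk{cur}}
\newcommand{\prt}{\blk{par}}
\newcommand{\todo}{\blk{todo}}
\newcommand{\vis}{\blk{vis}}
\newcommand{\new}{\blk{new}}
\newcommand{\tm}{\blk{time}}
\newcommand{\row}{\blk{row}}
\newcommand{\dis}{\blk{dis}}
\newcommand{\nxt}{\blk{nxt}}
\newcommand{\dep}{\blk{dep}}

\title{One Head Finds the Way Back: A Short Proof that\\ Chain-of-Thought Realizes Branching Complexity}
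\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain of Thought (CoT) allows a Transformer of fixed depth to run an algorithm one token at a time. Dutta, Chakrabarty and Das showed that unique hard-attention decoders can in this way perform depth-first search (DFS) and Dijkstra's algorithm, and so obtain the Strahler number of an $n$-vertex tree in $2n-1$ steps and its width in $n-1$ steps. Their decoders have up to four layers and two heads, with bilinear maps in place of several linear projections. We give a shorter proof, in which every decoder has one layer, one head and only linear projections. It rests on two observations. Both moves of DFS consist of reading the last token of the vertex being entered, so a single attention score performs them. The Strahler number of a vertex can be updated from that of a child with two maxima and one linear equality test. The same update rule works on Dyck paths, and the results for that representation follow as well.
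\end{abstract}

\section{Introduction}
\label{sec:intro}
Chain-of-thought (CoT) generation lets a Transformer write down intermediate results and consult them later \citep{wei2022}. The power gained depends on the number of steps \citep{merrill2024}, and for single-layer hard-attention decoders that number is characterized by the Ehrenfeucht--Haussler rank \citep{barcelo2025}. Alongside such general results, it is useful to have small explicit decoders for familiar algorithms.

The branching complexity of a tree is a good test case. The Strahler number \citep{strahler1957} is defined by recursion over the tree, and computing it for a binary tree given as a term is $\mathsf{NC}^1$-complete \citep{ganardi2026}. \citet{dutta2026} constructed decoders for DFS and Dijkstra's algorithm and extended them to the Strahler number and the width. Their central construction, for the Strahler number, has four layers. The first decides whether to advance or to backtrack. The second has one head for each move, with bilinear queries that silence the head not in use. The last two compute comparison indicators and multiply them.

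These stages can be avoided. We regard the last token that names a vertex as the stack frame of that vertex. Before the first visit this is the input token, and afterwards it is the token generated at the latest visit. Whichever way the search moves, it needs the frame of its destination. One head finds that frame by ranking unvisited neighbors first and the parent second, with a preference for recent tokens. The move therefore does not have to be decided in advance. The frame also carries the Strahler value accumulated so far, which one $\relu$ layer updates.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Task & Steps & \citet{dutta2026} & This paper & Theorem\\
\midrule
DFS & $\le 2n-1$ & $(2,2)$ & $(1,1)$ & \ref{thm:dfs}\\
Dijkstra & $n-1$ & $(2,1)$ & $(1,1)$ & \ref{thm:dij}\\
Tree from a Dyck word $w$ & $|w|$ & $(1,2)$ & $(1,1)$ & \ref{thm:rec}\\
Strahler number, tree input & $2n-1$ & $(4,2)$ & $(1,1)$ & \ref{thm:str}(a)\\
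Strahler number, path input & $|w|$ & $(4,1)$ & $(1,1)$ & \ref{thm:str}(b)\\
Width, tree input & $n-1$ & $(3,1)$ & $(1,1)$ & \ref{thm:wid}(a)\\
Width, path input & $|w|$ & $(2,1)$ & $(1,1)$ & \ref{thm:wid}(b)\\
\bottomrule
\end{tabular}
\caption{Numbers of (layers, heads). See Remark~\ref{rem:start} on the start token for Dijkstra's algorithm.}
\label{tab:compare}
\end{table}

Our \textbf{contributions} are the following (see Table~\ref{tab:compare}).
\begin{itemize}
\item We realize DFS and Dijkstra's algorithm with one score and one update rule each. No bilinear projection, layer normalization or additional positional encoding is used.
\item We obtain the Strahler number and the width of an arbitrary rooted tree by adding two scalars to the respective traversal. This also answers the question of \citet{dutta2026} on the least number of layers and heads.
\item We show that the DFS head can read a Dyck path instead of a graph. One proof then covers the Strahler number in both representations.
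\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the traversals and the two measures, and Section~\ref{sec:trans} the decoder. Section~\ref{sec:results} states the theorems with sketches, and Section~\ref{sec:conclude} concludes. Complete proofs are in the Appendix and use no result of \citet{dutta2026}. The central result, Theorem~\ref{thm:str}(a), needs only Appendices~\ref{app:lemmas}, \ref{app:dfs} and~\ref{app:str}.

\medskip
\noindent\textbf{Related Works.} The model and the problems come from \citet{dutta2026}. In other models, \citet{deluca2024} simulate graph traversals by looped Transformers, while \citet{yang2026} and \citet{ma2026} implement DFS with two specialized heads. Appendix~\ref{app:related} compares these works with ours and credits the devices that we borrow.

\section{Graphs, Trees and Branching Complexity}
\label{sec:prelim}
\subsection{Graphs and their traversals}
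Let $G$ be a simple directed graph on $\{1,\dots,n\}$ with source $r$, and let $\nei(i)$ be the set of out-neighbors of $i$. A traversal is a sequence $u_0=r,u_1,\dots$, with visited sets $S_t=\{u_0,\dots,u_t\}$.

\textbf{Dijkstra's Algorithm.} Edges have weights $a_{ij}>0$. Put $a_{ii}=0$, and $a_{ij}=\infty$ for the other non-edges. The vector $\delta_0$ is $0$ at $r$ and $\infty$ elsewhere, and
\begin{equation}
\label{eq:relax}
\delta_{t+1}[j]=\min\bigl(\delta_t[j],\ \delta_t[u_t]+a_{u_tj}\bigr)\qquad(0\le t\le n-1).
\end{equation}
For $t<n-1$, the vertex $u_{t+1}$ is the least minimizer of $\delta_{t+1}$ outside $S_t$. The state at time $t$ is $(\delta_t,u_t,S_t)$. We use the classical fact that $\delta_t[u_t]$ is the distance from $r$ to $u_t$ and is nondecreasing in $t$ \citep{dijkstra1959}. Unit weights give a breadth-first traversal.

\textbf{Depth-First Traversal.} Add an isolated dummy vertex $0$ and declare it the parent of the source, $p(r)=0$. If $\nei(u_t)\setminus S_t$ is nonempty, the search \emph{traverses}: $u_{t+1}$ is the least element of this set, and $p(u_{t+1})=u_t$. Otherwise it \emph{backtracks} to $u_{t+1}=p(u_t)$. It stops on reaching $0$. There is one backtrack from each visited vertex of $G$, and one traverse into each except $r$. The number of steps is thus $T\le 2n-1$, with equality for a tree rooted at $r$.

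\subsection{Trees, paths and the two measures}
A rooted tree $G_T$ may have arbitrary degrees, and its edges may be given in both directions or only away from the root. Its \emph{width} $\wid(G_T)$ is the largest number of vertices at one depth.

Define the \emph{summary} $(M,s)$ of a finite list of nonnegative integers as follows. For the empty list it is $(-1,0)$. Otherwise $M$ is the maximum, and $s$ is $M+1$ if the maximum occurs at least twice and $M$ if it occurs once. The \emph{Strahler number} $\str(v)$ is the component $s$ of the summary of the Strahler numbers of the children of $v$. In particular, leaves have value $0$. We write $\str(G_T)$ for the value at the root.

\begin{lemma}
\label{lem:fold}
Appending an integer $z\ge0$ to a list with summary $(M,s)$ gives the summary
\[
\bigl(\max(M,z),\ \ \max(s,z)+\ind[2z=M+s]\bigr).
\]
\end{lemma}

A \emph{Dyck word} $w=w_1\cdots w_{2n-2}$ has equally many letters $\UU$ and $\DD$, and no prefix with more $\DD$'s than $\UU$'s. It describes an ordered tree $\psi(w)$ on $n$ vertices through the \emph{reconstruction algorithm}. Start at a lone root. On $\UU$, create a new last child of the current vertex and traverse to it. On $\DD$, backtrack to the parent. Vertices are labeled $0,\dots,n-1$ in order of creation, and the state consists of the current label, the newest label and the adjacency matrix built so far. Conversely, the first $2n-2$ moves of DFS on a tree spell its Dyck word.

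\section{The Decoder and CoT}
\label{sec:trans}
We use the model of \citet{dutta2026}, adapted from \citet{barcelo2025}, but allow only linear projections.

\textbf{Single-Layer Decoder.} The context is a sequence of vectors in $\R^d$: the input tokens $x_i$, a start token $y_0$, and the generated tokens $y_1,\dots,y_t$. A unique hard-attention head selects the leftmost token $\alpha$ of the context that maximizes $\langle K\alpha,Qy_t\rangle$. The decoder then appends
\[
y_{t+1}=W_2\relu\bigl(W_1(y_t+W_OV\alpha)\bigr).
\]
The matrices may depend on the size $n$, but not on the particular input.

\textbf{More Heads and Layers.} Several heads add their contributions to $y_t$, and a further layer acts on the outputs of the previous layer at all positions. A head with $V=0$ has no effect. Neither has a layer with $W_O=0$ that computes $\relu(y)-\relu(-y)$. A theorem for one layer and one head therefore implies the same theorem for any larger numbers.

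\begin{definition}[CoT Realization]
A decoder \emph{realizes} an algorithm if, on every valid input and at every step $t$ up to termination, designated coordinates of $y_t$ hold a fixed encoding of the state at step $t$.
\end{definition}

As in \citet{dutta2026}, a graph is given by one token per vertex, holding its one-hot name and its adjacency row. A word is given by one token per letter, holding the letter and its one-hot position. For graphs, $y_0$ is a fixed affine function of the token of the source.

The next lemma removes the need to write out matrices. Call a function on a bounded set $\Omega$ \emph{shallow} if each of its coordinates agrees on $\Omega$ with a linear combination of terms $\relu(f)$, with $f$ affine.

\begin{lemma}
\label{lem:compile}
\textup{(a)} For affine $f$ and $g$, the functions $f$, $\max(f,g)$ and $\min(f,g)$ are shallow, and so is $\ind[f=0]$ if $f$ is integer-valued on $\Omega$. The product of a shallow function with a \emph{bit}, meaning an affine function with values in $\{0,1\}$ on $\Omega$, is shallow.

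\textup{(b)} Let $\sigma(y,\alpha)$ be affine in each of $y,\alpha\in\R^k$, and let $F:\Omega\to\R^k$ be shallow, where $\Omega\subset\R^k\times\R^k$. After constant padding of the tokens to dimension $2k+1$, some one-layer, one-head decoder selects the leftmost maximizer $\alpha$ of $\sigma(y_t,\cdot)$ and outputs $y_{t+1}=F(y_t,\alpha)$ whenever $(y_t,\alpha)\in\Omega$.
\end{lemma}

To specify a decoder it is thus enough to give a \emph{score} $\sigma$ and an \emph{update} $F$, and the update may branch on bits. We divide tokens into named blocks. For a block $b$, the symbols $b$, $b^*$ and $b'$ denote its value in $y_t$, in $\alpha$ and in $y_{t+1}$, respectively. Unspecified blocks are zero, and scalar operations act coordinatewise. We write $e_i$ for a basis vector and $\ind_S$ for the indicator vector of $S$.

In each proof, $\Omega$ is the bounded set of pairs of tokens permitted by the input format and the stated invariant. All weights have explicit formulas in $n$ (and, for weighted graphs, a bound $\lambda$ on the total weight), so the families are logspace-uniform.

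\section{Main Results}
\label{sec:results}
We treat the traversals first and then the two measures.

\subsection{Graph Traversal}
\begin{theorem}
\label{thm:dfs}
A one-layer, one-head decoder of dimension $O(n)$ realizes DFS on every simple directed graph with $n$ vertices, in at most $2n-1$ CoT steps.
\end{theorem}
\begin{proof}[Proof Sketch]
Each generated token lists the parent and the unvisited neighbors of its vertex. The score gives the neighbors priority two and the parent priority one, and uses a timestamp to break ties. It always selects the last token of the next vertex (Appendix~\ref{app:dfs}).
\end{proof}

As in \citet{dutta2026}, a sufficiently large constant $\lambda$ stands for $\infty$ in the next theorem. Any $\lambda$ above the total weight of the edges will do.

\begin{theorem}
\label{thm:dij}
A one-layer, one-head decoder of dimension $O(n)$ realizes Dijkstra's algorithm on simple directed graphs with $n$ vertices and positive real weights, in exactly $n-1$ CoT steps.
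\end{theorem}
\begin{proof}[Proof Sketch]
Keep the distances one relaxation ahead. The head that selects the closest unvisited vertex then also fetches the row needed for the next relaxation (Appendix~\ref{app:dij}).
\end{proof}

\begin{remark}[The Start Token]
\label{rem:start}
\citet{dutta2026} put the adjacency row of the source in $y_0$ for DFS, but not for Dijkstra's algorithm. If $y_0$ may only name the source, Theorems~\ref{thm:dij} and~\ref{thm:wid}(a) hold with two layers, one head and $O(n)$ hidden units (Appendix~\ref{app:dij}). Their bounds of two and three layers thus follow under that convention too.
\end{remark}

\subsection{Realizing the Complexity Measures}
Throughout, $G_T$ is a rooted tree with $n$ vertices and $w$ is a Dyck word of length $2n-2$.

\begin{theorem}
\label{thm:rec}
A one-layer, one-head decoder of dimension $O(n^2)$ realizes the reconstruction of $\psi(w)$ in exactly $|w|$ CoT steps.
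\end{theorem}
\begin{proof}[Proof Sketch]
Use the DFS score, with the next position of $w$ as the only unvisited neighbor and a penalty on the letter $\DD$. The head takes the next letter if it is $\UU$, and otherwise falls back on the parent (Appendix~\ref{app:rec}).
\end{proof}

\begin{theorem}
\label{thm:str}
One-layer, one-head decoders of dimension $O(n)$ compute \textup{(a)} $\str(G_T)$ in exactly $2n-1$ CoT steps while realizing DFS, and \textup{(b)} $\str(\psi(w))$ in exactly $|w|$ CoT steps.
\end{theorem}
\begin{proof}[Proof Sketch]
Each token carries the summary of the finished children of its vertex. On a backtrack the head retrieves the summary of the parent, and Lemma~\ref{lem:fold} appends the child just finished (Appendix~\ref{app:str}).
\end{proof}

\begin{theorem}
\label{thm:wid}
One-layer, one-head decoders of dimension $O(n)$ compute \textup{(a)} $\wid(G_T)$ in exactly $n-1$ CoT steps while realizing Dijkstra's algorithm, and \textup{(b)} $\wid(\psi(w))$ in exactly $|w|$ CoT steps.
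\end{theorem}
\begin{proof}[Proof Sketch]
In (a), the width is the longest run of equal depths in the traversal. In (b), we keep one counter for each depth (Appendix~\ref{app:wid}).
\end{proof}

\section{Conclusion}
\label{sec:conclude}
When the context is used as a store of stack frames, advancing and backtracking become the same lookup. As a result, the second head and the bilinear maps of \citet{dutta2026} can be dropped, and one layer suffices. Trees and Dyck paths differ only in how the next child is offered to the head, which is why the Strahler computation transfers between them unchanged.

\section*{Limitations}
We inherit the idealizations of the model: tokens are exact real vectors, attention is hard, and the dimension grows with $n$. Our dimensions have the same order as those of \citet{dutta2026}, but the generic padding in Lemma~\ref{lem:compile} makes the constants larger. The one-layer decoders of Theorems~\ref{thm:dij} and~\ref{thm:wid}(a) use $O(n^2)$ hidden units, against $O(n)$ for the variant in Remark~\ref{rem:start}. The DFS and Strahler decoders use $O(n)$. We make no claim about learnability.

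\appendix
\section{Related Works}
\label{app:related}
From \citet{dutta2026} we take the one-hot blocks, the use of a timestamp to retrieve the latest accumulator of the parent, and both counting schemes for the width. Our summary $(M,s)$ carries the same information as their accumulator. The gain in Lemma~\ref{lem:fold} is that their products of indicators become one equality test.

Attending to the most recent matching token is a standard way to read a stack or a tape \citep{yao2021,merrill2024}. The view of a hard-attention head as a priority query is central to \citet{barcelo2025}. Lemma~\ref{lem:compile} is routine. Similar $\relu$ identities appear in \citet{deluca2024} and \citet{dutta2026}, and part (b) is in the spirit of the simulation of recurrent networks by \citet{bhatta2020}.

The ranking of unvisited children above the parent also appears in \citet{ma2026}, in output logits produced by two heads of a second layer. We place it in the score of a single head, so that choosing the next vertex also fetches its frame. \citet{ma2026} further prove that one-layer DFS requires quadratic representation size when each edge endpoint is a separate token. That bound does not apply here, since a token holds a whole adjacency row. The two-head construction of \citet{yang2026} concerns randomized search in a tree revealed through interaction.

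\section{Proofs of the Lemmas}
\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:fold}]
The first component is clear. Since $s\in\{M,M+1\}$, the equation $2z=M+s$ holds exactly when $z=M=s$. If $z<M$, the second component stays $s$. If $z>M$, then $z\ge s$ and $z$ is the unique maximum, so it becomes $z$. If $z=M$, the maximum is repeated, so it becomes $M+1=s+\ind[s=M]$. The formula agrees in each case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
(a) We have $f=\relu(f)-\relu(-f)$, $\max(f,g)=f+\relu(g-f)$ and $\min(f,g)=f-\relu(f-g)$. For integer $f$,
\[
\ind[f=0]=\relu(f+1)-2\relu(f)+\relu(f-1).
\]
For a bit $b$ and a constant $\Lambda\ge\sup_\Omega f$, we have $b\relu(f)=\relu(f-\Lambda(1-b))$. Apply this to each term of a shallow function.

(b) Pad each token $v$ to $[v\,\|\,1\,\|\,0^k]$. Write $\sigma(y,\alpha)=\langle[\alpha\|1],C[y\|1]\rangle$, let $K$ project on the first $k+1$ coordinates, and put $Q=CK$. Let $W_O=I$, and let $V$ map $[\alpha\|1\|0^k]$ to $[0^k\|0\|\alpha]$. The feed-forward block then receives $[y_t\|1\|\alpha]$. Take as rows of $W_1$ the affine functions occurring in $F$ and the constant $1$. Then $W_2$ can form $[F(y_t,\alpha)\|1\|0^k]$.
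\end{proof}

\section{DFS}
\label{app:dfs}
\begin{proof}[Proof of Theorem~\ref{thm:dfs}]
A token has blocks $\cur,\prt,\todo,\vis$, indexed by $0,\dots,n$, and scalars $\tm,\new$. It is \emph{named} $i$ if $\cur=e_i$. The input is $x_0,x_1,\dots,x_n$. The constant sentinel $x_0$ has $\cur=e_0$, and for $i\ge1$ the token $x_i$ has $\cur=e_i$, $\todo=\ind_{\nei(i)}$ and $\new=1$. We maintain the invariant that $y_t$ has
\begin{equation}
\label{eq:inv}
\cur=e_{u_t},\quad \prt=e_{p(u_t)},\quad \todo=\ind_{\nei(u_t)\setminus S_t},\quad \vis=\ind_{S_t},\quad \tm=t+1,\quad \new=0,
\end{equation}
where $e_{p(0)}$ means the zero vector. For $t=0$ this defines $y_0$. The score is
\begin{equation}
\label{eq:score}
\sigma=2n\,\langle 2\,\todo+\prt,\ \cur^*\rangle+\tm^*,
\end{equation}
and the update, which is shallow by Lemma~\ref{lem:compile}(a), is
\begin{equation}
\label{eq:update}
\begin{aligned}
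\cur'&=\cur^*, & \prt'&=\prt^*+\new^*\cdot\cur, & \todo'&=\relu(\todo^*-\vis),\\
\vis'&=\max(\vis,\cur^*), & \tm'&=\tm+1, & \new'&=0.
\end{aligned}
\end{equation}

Assume \eqref{eq:inv} up to some $t<T$, so that all timestamps are below $2n$. An unvisited neighbor $j$ of $u_t$ names only the token $x_j$, which scores $4n$. The tokens named $p(u_t)$ have scores in $[2n,4n)$, strictly increasing from left to right. All other tokens score below $2n$. On a traverse, the leftmost maximizer is therefore $x_{u_{t+1}}$. On a backtrack, the maximizer is the last token named $p(u_t)$, which is an earlier $y$-token or, if $u_t=r$, the sentinel. In both cases,
\begin{equation}
\label{eq:key}
\text{$\alpha$ is the last token named $u_{t+1}$, and $\new^*=1$ exactly on a traverse.}\tag{$*$}
\end{equation}

This gives \eqref{eq:inv} for $\cur'$ and $\vis'$. On a traverse $\prt'=0+e_{u_t}$, and on a backtrack $\prt'=\prt^*$; either way $\prt'=e_{p(u_{t+1})}$. Finally, $\todo^*=\ind_{\nei(u_{t+1})\setminus S}$ for some $S\subseteq S_t$. Hence $\todo'$ is the indicator of $\nei(u_{t+1})\setminus S_t$, and this set equals $\nei(u_{t+1})\setminus S_{t+1}$ because $G$ has no loops.
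\end{proof}

Other outputs need only extra coordinates. On a tree, recording $2\,\new^*-1$ in the first $2n-2$ steps emits the Dyck path. The whole parent map can be kept in scalars $P_j$, initially zero, by the shallow rule $P_j'=P_j+\new^*\cdot\cur^*_j\cdot\sum_i i\,\cur_i$.

\section{Dijkstra's Algorithm}
\label{app:dij}
\begin{proof}[Proof of Theorem~\ref{thm:dij}]
Replace $\infty$ by $\lambda$ throughout. Finite tentative distances are weights of simple paths, so they are below $\lambda$. Equation~\eqref{eq:relax} remains valid because all its entries are nonnegative and $\delta_t[j]\le\lambda$.

The input token $x_i$, for $1\le i\le n$, has $\cur=e_i$ and $\row=(a_{ij})_j$. The invariant is that $y_t$ has
\[
\cur=e_{u_t},\quad \vis=\ind_{S_t},\quad \dis=\delta_t,\quad \dep=\delta_t[u_t],\quad \nxt=\delta_{t+1}.
\]
For $t=0$ this defines $y_0$, where $\delta_1$ is just the row of $r$. Take the score $-\langle\nxt+2\lambda\,\vis,\ \cur^*\rangle$. Tokens of visited vertices, including all $y$-tokens, score at most $-2\lambda$. The token $x_j$ of an unvisited vertex scores $-\delta_{t+1}[j]\ge-\lambda$. So for $t<n-1$ the head selects $x_{u_{t+1}}$. The update is
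\begin{gather*}
\cur'=\cur^*,\qquad \vis'=\vis+\cur^*,\qquad \dis'=\nxt,\\
\dep'=\sum_i\cur^*_i\cdot\nxt_i,\qquad \nxt'=\sum_i\cur^*_i\cdot\min(\nxt,\ \nxt_i+\row^*).
\end{gather*}
It is shallow, since each $\cur^*_i$ is a bit. Only the terms with $i=u_{t+1}$ survive, so \eqref{eq:relax} gives the invariant at $t+1$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:start}]
Drop $\nxt$, so that $y_0$ depends only on $r$, and relax before selecting, as \citet{dutta2026} do. A first layer with score $\langle\cur,\cur^*\rangle$ selects $x_{u_t}$. It replaces $\dis$ by $\min(\dis,\dep+\row^*)=\delta_{t+1}$ and copies the other blocks. The second layer is the one above, with $\dis$ in place of $\nxt$ and without the rule for $\nxt'$. From other positions it reads only $\cur^*$, which the first layer preserves. Each layer has $O(n)$ hidden units. Rule~\eqref{eq:width} below can be added to the second layer with the same substitution, at the cost of $O(n)$ more.
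\end{proof}

\section{Realizing the Reconstruction}
\label{app:rec}
\textbf{The path decoder.} Name the root of $\psi(w)$ by $0$, and every other vertex by the position of the $\UU$ that creates it. Let $u_t$ be the current vertex after $t$ letters, and $p$ the parent map. Let $R$ be the shift $e_i\mapsto e_{i+1}$, which sends the last basis vector to zero.

Blocks are now indexed by $0,\dots,2n-2$. The input token $x_j$, for $1\le j\le 2n-2$, has $\cur=e_j$, $\new=\ind[w_j=\UU]$ and a further scalar $\blk{down}=\ind[w_j=\DD]$, which is zero on all $y$-tokens. In \eqref{eq:inv} and \eqref{eq:update}, drop $\vis$ and make $\todo$ a cursor: $y_t$ has $\todo=Re_t$, and $\todo'=R\,\todo$. Subtract $4n\,\blk{down}^*$ from the score \eqref{eq:score}.

Let $t<|w|$. The token $x_{t+1}$ scores $4n$ if $w_{t+1}=\UU$, and $0$ otherwise. As before, the tokens named $p(u_t)$ have increasing scores in $[2n,4n)$, and the rest score below $2n$. If $w_{t+1}=\DD$, then $u_t$ is not the root, so some $y$-token is named $p(u_t)$. Thus \eqref{eq:key} holds, and the invariant follows as in Appendix~\ref{app:dfs}.

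\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Add to the path decoder one-hot blocks $\blk{lab}$ and $\blk{nl}$ for the current and newest labels, both initially $e_0$, and an $n\times n$ block $B$, initially zero. If $\new^*=1$, set
\[
\blk{lab}'=\blk{nl}'=R\,\blk{nl},\qquad B'_{ij}=B_{ij}+\blk{lab}_i\,(R\,\blk{nl})_j+\blk{lab}_j\,(R\,\blk{nl})_i.
\]
This creates the next vertex and joins it to the current one. Otherwise copy $\blk{nl}$ and $B$, and set $\blk{lab}'=\blk{lab}^*$, which by \eqref{eq:key} is the label of the parent. All products are products with bits, so the update is shallow.
\end{proof}

\section{Realizing the Strahler Number on Trees and Paths}
\label{app:str}
\begin{proof}[Proof of Theorem~\ref{thm:str}]
(a) Add to the DFS decoder two scalars $(M,s)$, equal to $(-1,0)$ on all input tokens and on $y_0$, with the update
\begin{equation}
\label{eq:strahler}
(M',s')=
\begin{cases}
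(-1,0) & \text{if }\new^*=1,\\
\bigl(\max(M^*,s),\ \max(s^*,s)+\ind[2s=M^*+s^*]\bigr) & \text{if }\new^*=0.
\end{cases}
\end{equation}
This is shallow by Lemma~\ref{lem:compile}(a). Call a vertex \emph{finished} once the search has backtracked from it. We claim that in $y_t$ the pair $(M,s)$ is the summary of the Strahler numbers of the children of $u_t$ finished by time $t$.

At $t=0$ and after a traverse, that list is empty, as required. Suppose that step $t+1$ backtracks from $v$ to $u$. All children of $v$ are finished, so $s=\str(v)$. By \eqref{eq:key}, $\alpha$ is the last token named $u$. Since that token, the search has stayed in the subtree of $v$, so $(M^*,s^*)$ summarizes the children of $u$ finished before $v$. This includes the case $u=0$, where $\alpha$ is the sentinel and the list is empty. By Lemma~\ref{lem:fold}, the update appends $\str(v)$, which proves the claim.

At time $2n-1$ the search is at the dummy vertex, whose only child $r$ is finished. Hence $s=\str(r)=\str(G_T)$.

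(b) Add the same scalars and the same rule \eqref{eq:strahler} to the path decoder. It too satisfies \eqref{eq:key}, so the claim holds by the same proof. After $|w|$ steps the walk is at the root with all children finished, and $s=\str(\psi(w))$.
\end{proof}

\section{Realizing the Width on Trees and Paths}
\label{app:wid}
\begin{proof}[Proof of Theorem~\ref{thm:wid}]
(a) Run the decoder of Appendix~\ref{app:dij} with unit weights and $\lambda=2n$. Then $\dep$ is the depth of $u_t$, and the vertices of each depth are visited consecutively. Add scalars $\blk{run}$ and $\blk{best}$, both initially $1$. With the affine functions $g_i=\blk{run}+1-n(\nxt_i-\dep)$, use the shallow update
\begin{equation}
\label{eq:width}
\blk{run}'=\sum_i\cur^*_i\cdot\max(1,g_i),\qquad \blk{best}'=\sum_i\cur^*_i\cdot\max(\blk{best},g_i).
\end{equation}
For $i=u_{t+1}$, we have $g_i=\blk{run}+1$ if the depth is unchanged. If the depth increases, then $g_i\le1$, because $\blk{run}\le n$. By induction, $\blk{run}$ counts the visited vertices at the current depth, and $\blk{best}$ is the largest such count so far. All vertices are visited at time $n-1$, so then $\blk{best}=\wid(G_T)$.

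(b) Add to the path decoder blocks $\blk{ht}$ and $\blk{cnt}$, indexed by $0,\dots,n-1$ and initially $e_0$, and a scalar $\blk{best}$, initially $1$. If $\new^*=1$, set
\[
\blk{ht}'=R\,\blk{ht},\qquad \blk{cnt}'=\blk{cnt}+R\,\blk{ht},\qquad \blk{best}'=\blk{best}+\sum_k\relu\bigl(\blk{cnt}_k+(R\,\blk{ht})_k-\blk{best}\bigr).
\]
Otherwise set $\blk{ht}'=\blk{ht}^*$ and copy the other two. This update is shallow. By \eqref{eq:key} and induction, $\blk{ht}$ is the one-hot depth of $u_t$, and $\blk{cnt}_k$ counts the vertices created so far at depth $k$. Each step increases at most one counter, so the last rule preserves $\blk{best}=\max_k\blk{cnt}_k$. After $|w|$ steps this is $\wid(\psi(w))$.
\end{proof}

\end{document}
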